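# Temperature Controls Generalization without a Stationary Distribution: Missing Weight Decay, Cooling, and Finite Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Harel et al. bound the generalization gap of Langevin dynamics by roughly $\sqrt{\beta\,\mathbb EL(\theta_0)/N}$, where $\beta$ is the inverse temperature, $L$ the training loss and $N$ the sample size. Their theorem requires a Gibbs stationary distribution. We remove this requirement for Langevin training. For stochastic gradient Langevin dynamics on any non-negative $M$-smooth loss, with any batch size, we bound the gap after $n$ steps by roughly
$$\sqrt{e^{\Lambda}\,(\sigma_n/\sigma_0)^{D}\,\beta_n\,\mathbb EL(\theta_0)/N},\qquad \Lambda\approx 15M^2\textstyle\sum_k\eta_k^2 .$$
Here $\eta_k$ are the step sizes and $\beta_n$ is the final inverse temperature. The factor $(\sigma_n/\sigma_0)^D$ is the cost of weak or absent weight decay for a loss of radial growth degree $D$. It equals one when weight decay matches the initialization. The bound involves no dimension, mixing time or gradient bound, and the steps need not shrink with $\beta$ or $N$. We prove that the power $D$, the square in $\sum_k\eta_k^2$ and the exponential dependence on this sum are all necessary. We also give single-run bounds in terms of the realized initial loss, which improve the theorem of Harel et al. under its own hypotheses.

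## 1 Introduction

A generalization guarantee is most useful when it can be evaluated before training and does not grow with the model. Harel et al. [1] obtained one for time-invariant Markov processes with a Gibbs stationary distribution. For continuous Langevin dynamics (CLD), its complexity term is the inverse temperature times the expected initial loss.

The stationarity hypothesis is fragile. Without weight decay there may be no stationary distribution. If weight decay does not match the initialization, the bound acquires a term proportional to the dimension. A temperature schedule breaks time invariance, and finite steps and minibatches destroy the Gibbs form. Unregularized training and discrete steps are both left open in [1].

In Section 2 we prove an approximate second law of thermodynamics that uses no stationary distribution. We also show how to turn such laws into guarantees for a single run.

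In Section 3 we derive our main result, a dimension-free bound for stochastic gradient Langevin dynamics (SGLD) that covers all of these departures together. Two constructions show that its dependence on weight decay and step sizes is necessary. Section 4 compares it with earlier bounds, and Section 5 discusses limitations.

The proof tracks the *Moreau envelope of the free energy in Wasserstein space*. A noise step and a gradient step together raise this envelope only by a second-order amount, which does not involve the dimension. Weak weight decay and cooling become changes of the potential once the parameters are rescaled.

## 2 Generalization Bounds for General Noisy Processes

Proofs for this section are in Appendix B.

### 2.1 Bounding the Divergence without Stationarity

Write $H(q)=\mathrm{KL}(q\|\mathcal N(0,I_d))$, and let $W$ be the 2-Wasserstein distance. A function is *$K$-smooth* if its gradient is $K$-Lipschitz. For $r>0$, the **noise kernel** $Q_r$ maps $z$ to
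$$\alpha z+\sqrt{1-\alpha^2}\,\xi,\qquad \alpha=1/(1+r),\quad \xi\sim\mathcal N(0,I_d).$$

**Definition 2.1 (Smoothed free energy).** For a potential $V\ge0$, a window $\tau>0$ and a distribution $\zeta$ with finite second moment,
$$\Phi_{V,\tau}(\zeta)=\inf_q\Big\{H(q)+\mathbb E_qV+\frac{W^2(\zeta,q)}{2\tau}\Big\}.$$

**Lemma 2.2 (Approximate second law).** *Let $V\ge0$ be $K$-smooth. Let $r,\tau,\tau'>0$ satisfy $r\le\tau\le 1/(4K)$ and $\tau\le\max\{r,\tau'+r/2\}$. Let $X\sim\zeta Q_r$, let $U$ be any square-integrable random vector on the same space, and let $\zeta'$ be the law of $X-U$. Then*
$$\mathbb EV(X)\le\tfrac54\Phi_{V,\tau}(\zeta),\tag{1}$$
$$\Phi_{V,\tau'}(\zeta')\le\Phi_{V,\tau}(\zeta)+\frac{r^2}{\tau}\mathbb E|\nabla V(X)|^2+\frac{\mathbb E|U|^2}{2\tau'}+\frac2r\,\mathbb E\big|\mathbb E[U|X]-r\nabla V(X)\big|^2.\tag{2}$$

For an unbiased gradient step of size $r$, the last term vanishes and the other errors are quadratic in $r$. The gradient noise may be anisotropic, low-rank and state-dependent.

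### 2.2 From Divergences to Generalization

Let $S=(z_1,\dots,z_N)\sim\mathcal D^N$ with $N\ge8$, and let $f(\theta,z)\in[0,1]$ be an error function. Its sample and population means are $E_S(\theta)$ and $E_{\mathcal D}(\theta)$, and $\mathrm{gap}=E_{\mathcal D}-E_S$. We write $\mathrm{kl}$ for the divergence between Bernoulli distributions. Given $S$, a training run has law $P_S$ and output $\theta$.

**Definition 2.3 (Budget).** Let the distribution $\nu$ and the constant $C\ge1$ be data-independent, and let $J$ be a real function of $S$ and the run. The procedure has *budget $(J,C)$ relative to $\nu$* if
$$\mathrm{KL}(\mathrm{Law}_{P'}(\theta)\|\nu)\le\mathbb E_{P'}J+C\,\mathrm{KL}(P'\|P_S)$$
whenever $P'$ is $P_S$ conditioned on an event of positive probability on which $J$ is bounded.

**Theorem 2.4.** *If the procedure has budget $(J,C)$, then with probability at least $1-\delta$ over $S$ and the run,*
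$$N\,\mathrm{kl}(E_S(\theta)\|E_{\mathcal D}(\theta))\le J+\ln(2\sqrt N)+C\ln(1/\delta).$$

The setting of [1] is the case $C=1$.

**Claim 2.5.** *Given $S$, let $\theta_t$ be a time-invariant Markov process on any state space, with initial law $p_0\ll\nu$. Suppose it has a stationary law proportional to $e^{-\Psi_S}\nu$, where $0\le\Psi_S<\infty$. Then every $\theta_t$ has budget $(J,1)$ with*
$$J=\ln\tfrac{dp_0}{d\nu}(\theta_0)+\Psi_S(\theta_0).$$

**Remark 2.6.** The single-run bound in Theorem 2.7 of [1] uses the essential suprema of these two terms. It is therefore infinite for Gaussian initialization and an unbounded loss. Theorem 2.4 and Claim 2.5 replace both suprema by realized values.

## 3 Special Case: Stochastic Gradient Langevin Dynamics

Let $L_S(\theta)=\frac1N\sum_i\ell(\theta,z_i)$ be the training loss on $\mathbb R^d$. It may differ from $E_S$. We study
$$\theta_{k+1}=a_k\Big(\theta_k-\eta_kg_k+\sqrt{2\eta_k/\beta_k}\;\xi_k\Big),\qquad\xi_k\sim\mathcal N(0,I_d).\tag{3}$$
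Here $g_k$ averages $\nabla\ell(\theta_k,z_i)$ over a batch of any size, each of whose indices is marginally uniform. The initialization, batches and noises are independent. The schedules $\eta_k,\beta_k>0$ and the weight decay factors $a_k\in(0,1]$ are deterministic.

**Reference distributions.** Fix $\sigma_0>0$ and set
$$\sigma_{k+1}^2=a_k^2(\sigma_k^2+2\eta_k/\beta_k),\qquad\nu_k=\mathcal N(0,\sigma_k^2I_d).$$
Weight decay is *matched* if $\sigma_k\equiv\sigma_0$, that is, $a_k=(1+2\eta_k/(\beta_k\sigma_0^2))^{-1/2}$. It is *absent* if $a_k\equiv1$. The initial law $p_0\ll\nu_0$ may depend on $S$.

**Assumptions.**

- **(A1)** Each $\ell(\cdot,z)$ is non-negative and $M$-smooth. We enlarge $M$ if necessary so that $M\ge1/(\beta_0\sigma_0^2)$.
- **(A2)** The steps $\eta_k$ are non-increasing, $M\eta_0\le1/4$, and $\beta_k$ and $\sigma_k$ are non-decreasing.
- **(A3)** For some $D\ge2$, we have $L_S(s\theta)\le s^DL_S(\theta)$ for all $\theta$ and $1\le s\le\sigma_n/\sigma_0$.

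Assumption (A3) holds automatically under matched weight decay. Define
$$J_0=\ln\tfrac{dp_0}{d\nu_0}(\theta_0)+\beta_0L_S(\theta_0),\qquad R=\frac{\beta_n}{\beta_0}\Big(\frac{\sigma_n}{\sigma_0}\Big)^D,\qquad\Lambda=15M^2\sum_{k<n}\eta_k^2+8M\eta_0\ln\frac e{M\eta_0}.$$

**Theorem 3.1 (Main result).** *Assume (A1)–(A3), and let $p_n$ be the law of $\theta_n$ given $S$.*

1. *We have*
$$\mathrm{KL}(p_n\|\nu_n)\le Re^{\Lambda}\big(\mathrm{KL}(p_0\|\nu_0)+\beta_0\mathbb E_{p_0}L_S\big).$$
*If $R=1$, also $\mathrm{KL}(p_n\|\nu_0)\le\mathrm{KL}(p_0\|\nu_0)+\beta_0\big(\mathbb E_{p_0}L_S+\Lambda\max_{k<n}\mathbb E_{p_k}L_S\big)$.*

2. *Suppose further that $\eta_{k+1}\ge\eta_k/2$, and that $|g_k-\nabla L_S(\theta_k)|\le\Gamma$ always, for a constant $\Gamma$. Then $\theta_n$ has budget $(Re^{6\Lambda}J_0,\,C)$ relative to $\nu_n$, where*
$$C=Re^{6\Lambda}\big(62+21\eta_0\beta_n\Gamma^2\big).$$

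The proof is in Appendix C. For full batches one may take $\Gamma=0$. The PAC-Bayes theorem, Theorem 2.4 and Pinsker's inequality now give the following.

**Corollary 3.2.** *Assume (A1)–(A3) and $p_0=\nu_0$. With probability at least $1-\delta$ over $S$,*
$$\mathbb E[\mathrm{gap}(\theta_n)\mid S]\le\sqrt{\frac{e^{\Lambda}(\sigma_n/\sigma_0)^D\beta_n\mathbb E_{p_0}L_S+\ln(2\sqrt N/\delta)}{2N}}.\tag{4}$$
*Under the conditions of part 2, with probability at least $1-\delta$ over $S$ and the run,*
$$\mathrm{gap}(\theta_n)\le\sqrt{\frac{e^{6\Lambda}(\sigma_n/\sigma_0)^D\beta_nL_S(\theta_0)+\ln(2\sqrt N)+C\ln(1/\delta)}{2N}}.$$

Global smoothness is not needed in continuous time. Consider
$$d\theta_t=-\nabla L_S(\theta_t)\,dt-\lambda\beta^{-1}\theta_t\,dt+\sqrt{2/\beta}\,d\mathbf w_t,\qquad\theta_0\sim\nu_0,\quad 0\le\lambda\le\sigma_0^{-2},\tag{5}$$
where $\mathbf w_t$ is a Brownian motion. Let $\sigma_t$ solve $\frac d{dt}\sigma_t^2=\frac2\beta(1-\lambda\sigma_t^2)$.

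**Corollary 3.3 (CLD with weak or no weight decay).** *Let $L_S\ge0$ have a locally Lipschitz gradient and satisfy (A3) for $1\le s\le\sigma_t/\sigma_0$. Suppose (5) does not explode. Then*
$$\mathrm{KL}\big(p_t\|\mathcal N(0,\sigma_t^2I_d)\big)\le(\sigma_t/\sigma_0)^D\,\beta\,\mathbb E_{p_0}L_S,$$
*so (4) holds at time $t$ with $\Lambda=0$.*

### 3.1 Interpreting the Bounds

**Weight decay.** At $\lambda=\sigma_0^{-2}$, Corollary 3.3 is the divergence bound of [1], with the same constant. For $0<\lambda<\sigma_0^{-2}$, it pays a factor of at most $(\lambda\sigma_0^2)^{-D/2}$ at all times, where [1] adds a multiple of $d$. At $\lambda=0$ the factor is $(1+2t/(\beta\sigma_0^2))^{D/2}$.

**The growth condition.** Take cross-entropy on the logits $o(\theta)$ of a $D$-homogeneous network, such as a bias-free squared-ReLU network. Then (A3) holds, because $\ln\sum_je^{c(o_j-o_y)}\le c\ln\sum_je^{o_j-o_y}$ for $c\ge1$. Convexity in the logits gives $-\langle\theta,\nabla L_S\rangle\le D\ln(\text{number of classes})$, which rules out explosion.

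**Step sizes.** With matched weight decay and fixed temperature, (4) is uniform in time for square-summable steps, even if $\sum_k\eta_k=\infty$. These are the Robbins–Monro conditions under which SGLD was introduced [5]. For example, $\eta_k=0.01\,M^{-1}(k+1)^{-2/3}$ gives $e^\Lambda<1.6$ for every $n$, $d$, $N$ and batch size.

**Cooling.** When $p_0=\nu_0$ and weight decay is matched, the cost of a cooling schedule is that of its final temperature.

### 3.2 Tightness and Necessity

Say that a procedure *$c$-memorizes* if $\mathbb E[\mathrm{gap}\mid S]\ge c$ with probability at least $0.9$ over $S$.

**Theorem 3.4.**

1. *For every $D\ge2$ there is $c>0$ with the following property. For all $N\ge 8$ and $0<B\le N/e$, some problem satisfies the assumptions of Corollary 3.3 with $\lambda=0$, $\beta=\sigma_0=1$ and $\mathbb E_{p_0}L_S\le2B$, and CLD $c$-memorizes at the time when $B\sigma_t^D=N$.*

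2. *There are absolute constants $c,C,M$ with the following property. For all large $N$ and $N^{2/3}\le B\le cN$, some instance of (3) satisfies (A1)–(A3) with $p_0=\nu_0$, constant $\beta$, matched weight decay, batch size one, $\eta_k\propto(k+k_0)^{-1/2}$ and*
$$\beta\,\mathbb E_{p_0}L_S\le B,\qquad\eta_0\le C/B,\qquad\sum_{k<n}\eta_k^2\le C\ln(N/B),$$
*and $\theta_n$ $c$-memorizes.*

The proof is in Appendix D. By part 1, the power $D$ in (4) cannot be lowered.

By part 2, any valid replacement for $e^\Lambda$ must be at least of order $N/B\ge\exp(C^{-1}\sum_k\eta_k^2)$ on these instances, so the exponential is necessary. Taking $B=N^{2/3}$ gives $\sum_k\eta_k^q\to0$ for every $q>2$, so the square cannot be raised either. For schedules $\eta_k\propto(k+k_0)^{-\alpha}$, the time-uniform bound holds for every $\alpha>1/2$ and fails at $\alpha=1/2$.

## 4 Related Work

**Bounds from the second law.** The closest work is [1]. Maurer, Mirzaei and Pontil [2] sharpen it according to how far the process has converged to the Gibbs posterior. Their bounds for discretized algorithms need control of the divergence from that posterior. Tsipory et al. [3] extend the divergence bound of [1] to finite Rényi orders, again assuming a Gibbs stationary law. Dupuis et al. [4] treat Poissonized Markov algorithms through an integrated discrepancy from a prior kernel.

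**Dimension-free sampling.** Durmus, Majewski and Miasojedow [13] analyze Langevin algorithms as optimization in Wasserstein space. Freund, Ma and Zhang [14] obtain dimension-free rates for convex losses by integrating the prior diffusion exactly. Huang et al. [15] extend that approach under a log-Sobolev inequality. We assume neither convexity nor an inequality of that kind for the posterior.

### 4.1 Explicit Comparison for SGLD

The table gives the order of $\mathcal C$ in bounds of the form $\sqrt{\mathcal C/N}$, at fixed temperature. We write $T=\sum_k\eta_k$, and $G$ for a bound on, or a statistic of, the gradient norms. Assumptions differ between rows.

| Work | Complexity $\mathcal C$ | Finite steps | Without weight decay |
|---|---|---|---|
| Information [7] | $\beta G^2T$ | yes | yes |
| Stability [6] | $\beta G^2T/N$ | yes | yes |
| PAC-Bayes [6] | $\beta^2\sigma_0^2G^2$ | yes | becomes $\beta G^2T$ |
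| Second law [1] | $\beta\,\mathbb E_{p_0}L_S$ | no | no |
| This paper | $e^\Lambda(\sigma_n/\sigma_0)^D\beta\,\mathbb E_{p_0}L_S$ | yes | under (A3) |

Other time-uniform bounds [8–11] use log-Sobolev or contraction constants that can be exponential in $\beta$ or $d$. The comparison of SGLD with its diffusion in [12] introduces $d$. The stability bound of [6] remains smaller than ours for short runs. Ours is stronger for long runs with square-summable steps and matched decay, and when gradients are large.

### 4.2 Technical Novelty

Several ingredients come from earlier work:

- Pairing an entropy inequality for the noise with an energy inequality for the gradient step is from [13, 14].
- Moreau envelopes as Lyapunov functions for weakly convex problems are due to Davis and Drusvyatskiy [16].
- Our shrinking windows are modeled on last-iterate and shift arguments [17, 18].
- Claim 2.5 is a form of the fluctuation relations of statistical physics, which also motivate charging for changes of the potential [19].
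- The second lower bound uses a flashing ratchet [20].

The new step is Lemma 2.2. It controls entropy for non-convex losses without comparing the algorithm with a diffusion or a target distribution. It also tolerates biased steps, which lets us apply it to a run conditioned on failure and obtain the $\ln(1/\delta)$ dependence.

## 5 Discussion, Limitations, and Future Work

**Summary.** Temperature and initial loss control the gap without stationarity. Weak weight decay and finite steps each cost an explicit factor, and both factors are necessary.

**Smoothness.** At finite step size we need global smoothness, which deep networks generally lack. Corollary 3.3 needs only local smoothness, but still excludes the plain ReLU.

**Scope of the lower bounds.** They identify exponents, and their constants are very small. The second uses minibatch noise, so full-batch training may admit a better power of the step size.

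**Training error.** Our results concern only the gap. Whether the training error is small at these temperatures is a separate question.

## Appendix A: Preliminary and Auxiliary Results

Besides the chain rule, data processing and Pinsker's inequality, we use the following facts.

**(F1)** If $V\ge0$ is $K$-smooth, then $0\le V(x-\nabla V(x)/K)\le V(x)-|\nabla V(x)|^2/(2K)$. Hence $|\nabla V|^2\le2KV$, and $\sqrt V$ is $\sqrt{K/2}$-Lipschitz.

**(F2)** If $\zeta$ has finite second moment and $H(q)<\infty$, then
$$(1+r)W^2(\zeta Q_r,q)+2rH(\zeta Q_r)\le W^2(\zeta,q)+2rH(q).$$
This is the integrated evolution variational inequality for the Ornstein–Uhlenbeck flow at time $\ln(1+r)$; see [21, Section 11.2] and [22, Proposition 3.1]. In particular, $H(\zeta Q_r)\le\Phi_{V,r}(\zeta)$.

**(F3)** Talagrand's inequality [23] states that $W^2(q,\mathcal N(0,I_d))\le2H(q)$. The Donsker–Varadhan inequality states that $\mathbb E_q\phi\le\mathrm{KL}(q\|\nu)+\ln\mathbb E_\nu e^\phi$.

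**(F4)** For $N\ge8$ and fixed $\theta$, we have $\mathbb E_Se^{N\mathrm{kl}(E_S(\theta)\|E_{\mathcal D}(\theta))}\le2\sqrt N$. For data-independent $\nu$, with probability at least $1-\delta$, all $q$ satisfy $N\mathrm{kl}(\mathbb E_qE_S\|\mathbb E_qE_{\mathcal D})\le\mathrm{KL}(q\|\nu)+\ln(2\sqrt N/\delta)$ [24].

**(F5)** For a martingale $m_k$ with $m_0=0$ and positive increasing $t_k$, we have $P(\sup_k|m_k|/t_k\ge x)\le x^{-2}\sum_k\mathbb E(m_k-m_{k-1})^2/t_k^2$ [25].

## Appendix B: Proofs for Section 2

### B.1 Proof of Lemma 2.2

Let $\mu=\zeta Q_r$. Fix $q$ such that $\phi:=H(q)+\mathbb E_qV+W^2(\zeta,q)/(2\tau)$ is finite. Put $\gamma=r/\tau\le1$ and $\Delta=W^2(\mu,q)$. Dividing (F2) by $2\tau$ gives
$$\phi\ge\mathbb E_qV+(1-\gamma)H(q)+\gamma H(\mu)+\frac\Delta{2\tau}.\tag{6}$$
Let $Y\sim q$ be optimally coupled with $X$, and conditionally independent of $U$ given $X$. By (F1), Cauchy–Schwarz and (6),
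$$\mathbb E_\mu V\le\Big(\sqrt{\mathbb E_qV}+\sqrt{K\Delta/2}\Big)^2\le\tfrac54(\mathbb E_qV+2K\Delta)\le\tfrac54\phi .$$
Taking the infimum over $q$ proves (1).

Write $m=\mathbb E[U|X]$ and $v=\mathbb E|U|^2$. The couplings give
$$W^2(\zeta',q)\le\Delta-2\mathbb E\langle m,X-Y\rangle+v,\qquad W^2(\zeta',\mu)\le v,$$
and smoothness gives
$$\mathbb E_\mu V-\mathbb E_qV\le\mathbb E\langle\nabla V(X),X-Y\rangle+K\Delta/2 .$$
Evaluate the objective defining $\Phi_{V,\tau'}(\zeta')$ at $q$ and at $\mu$, and average with weights $1-\gamma$ and $\gamma$. Put $\omega=(\tau-r)/\tau'$, so that $(1-\gamma)/\tau'=\omega/\tau$. The last two displays and (6) give
$$\Phi_{V,\tau'}(\zeta')\le\phi+\frac v{2\tau'}+\frac1\tau\Big\{\mathbb E\langle r\nabla V(X)-\omega m,X-Y\rangle-(1-\omega-Kr)\frac\Delta2\Big\}.$$

If $\tau=r$, then $\omega=0$. Otherwise $\tau'\ge\tau-r/2$. In both cases $1-\omega\ge r/(2\tau)\ge2Kr$. By Cauchy–Schwarz and maximization over $\Delta$, the expression in braces is at most
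$$\frac{\mathbb E|r\nabla V(X)-\omega m|^2}{1-\omega}\le r^2\mathbb E|\nabla V(X)|^2+\frac{2\tau}r\mathbb E|r\nabla V(X)-m|^2 .$$
The last inequality applies convexity to $r\nabla V-\omega m=(1-\omega)r\nabla V+\omega(r\nabla V-m)$. Taking the infimum over $q$ proves (2). ∎

### B.2 Proof of Theorem 2.4

Let $\phi=N\mathrm{kl}(E_S\|E_{\mathcal D})$ and $Z_S=\mathbb E_\nu e^\phi$. Fix $S$, $x$ and $m$. Suppose the event $\{\phi(\theta)-J>x,\ |J|\le m\}$ has probability $p>0$, and let $P'$ be the conditioned law. Then $\mathrm{KL}(P'\|P_S)=\ln(1/p)$. By (F3) and the budget,
$$x+\mathbb E_{P'}J\le\mathbb E_{P'}\phi\le\mathbb E_{P'}J+C\ln(1/p)+\ln Z_S .$$
Letting $m\to\infty$ gives $P_S(\phi-J>x)\le(Z_Se^{-x})^{1/C}$. By Jensen's inequality and (F4), the average over $S$ is at most $(2\sqrt Ne^{-x})^{1/C}$. Choose $x$ to make this equal to $\delta$. ∎

### B.3 Proof of Claim 2.5

Write the stationary law as $p_\infty=Z^{-1}e^{-\Psi_S}\nu$. Let $\Pi'$, $\Pi$ and $\Pi_\infty$ be the laws of $(\theta_0,\theta_t)$ under $P'$, under $P_S$ and for the process started from $p_\infty$. Then $d\Pi/d\Pi_\infty=Ze^J$. By data processing,
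$$\mathrm{KL}(\mathrm{Law}_{P'}(\theta_t)\|p_\infty)\le\mathrm{KL}(\Pi'\|\Pi_\infty)\le\mathrm{KL}(P'\|P_S)+\mathbb E_{P'}J+\ln Z .$$
Since $dp_\infty/d\nu\le1/Z$, replacing $p_\infty$ by $\nu$ on the left adds at most $-\ln Z$. ∎

## Appendix C: Proof of Theorem 3.1 and Corollary 3.3

### C.1 Rescaling and windows

Put $\kappa_k=M\eta_k$, and define $r_k>0$ by $(1+r_k)^2=1+2\eta_k/(\beta_k\sigma_k^2)$. The sequence $r_k$ is non-increasing, and $r_0\le\kappa_0\le1/4$. Set
$$K_{k+1}=\frac{\kappa_k}{r_k}=M\beta_k\sigma_k^2\Big(1+\frac{r_k}2\Big),\qquad K_0=K_1,$$
$$X_k=\frac{\theta_k}{\sigma_k},\qquad V_k(x)=\frac{K_k}{M\sigma_k^2}L_S(\sigma_kx),\qquad G_k=\frac{K_k}{M\sigma_k}g_k .$$
With $\alpha_k=1/(1+r_k)$, update (3) becomes
$$Z_{k+1}=X_k-\frac{\kappa_k}{K_k}G_k,\qquad X_{k+1}=\alpha_kZ_{k+1}+\sqrt{1-\alpha_k^2}\,\xi_k .$$
The potential $V_k$ is $K_k$-smooth. Given the past, $G_k$ has mean $\nabla V_k(X_k)$. By (F1) and Jensen's inequality over the batch, its conditional second moment is at most $2K_kV_k(X_k)$.

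**Changing the potential.** Let $s_k=\beta_k\sigma_k^2$, $s_{-1}=s_0$ and
$$\rho_k=\frac{s_k}{s_{k-1}}\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^{D-2}\ge1 .$$
Then $\prod_{k<n}\rho_k\le R$ and $K_{k+1}/K_k\le s_k/s_{k-1}\le\rho_k$. By (A3), $V_{k+1}\le\rho_kV_k$. Hence, for every $w>0$,
$$\Phi_{V_{k+1},\,w/K_{k+1}}\le\rho_k\,\Phi_{V_k,\,w/K_k}.\tag{7}$$

**Windows.** Let $w_n=\kappa_{n-1}$. For $1\le k<n$, define backwards
$$w_k=\min\big\{\tfrac14,\ \max\{\kappa_{k-1},\,w_{k+1}+\kappa_{k-1}/2\}\big\}.$$
Then $r=r_{k-1}=\kappa_{k-1}/K_k$, $\tau=w_k/K_k$ and $\tau'=w_{k+1}/K_k$ satisfy the conditions of Lemma 2.2 for $V_k$.

Put $\pi_k=\kappa_{k-1}^2/w_k$ and $T_k=\sum_{j=k}^n\kappa_{j-1}$. Backward induction gives $w_k\ge\min\{1/4,T_k/2\}$. If $T_k\ge1/2$, then $\pi_k\le4\kappa_{k-1}^2$. Otherwise $\pi_k\le2\int_{T_{k+1}}^{T_k}\min\{1,\kappa_0/t\}\,dt$. Therefore
$$\sum_{k=1}^n\pi_k\le4\sum_{k<n}\kappa_k^2+2\kappa_0\ln\frac e{2\kappa_0}.$$
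Since $6\ln2>4$, this implies
$$\frac54\Big(3\sum_{k=1}^n\pi_k+4\kappa_0\Big)\le\Lambda-\frac{\kappa_0}2 .\tag{8}$$

### C.2 Proof of part 1

We may assume that $F_0:=\mathrm{KL}(p_0\|\nu_0)+\beta_0\mathbb E_{p_0}L_S$ is finite. All iterates are then square-integrable. Let $\mathcal V_k=\mathbb EV_k(X_k)$, and set
$$\Phi_0=H(\mathrm{Law}\,X_0)+\mathcal V_0\le e^{\kappa_0/2}F_0,\qquad\Phi_k=\Phi_{V_k,\,w_k/K_k}(\mathrm{Law}\,Z_k)\quad(k\ge1).$$
For $1\le k<n$, apply Lemma 2.2 with $U=(\kappa_k/K_k)G_k$. The three errors in (2) are at most $2\pi_k\mathcal V_k$, $\pi_{k+1}\mathcal V_k$ and $4(\kappa_{k-1}-\kappa_k)\mathcal V_k$. With (1) and (7), we obtain
$$\Phi_{k+1}\le\rho_k(\Phi_k+e_k\mathcal V_k),\qquad\mathcal V_k\le\tfrac54\Phi_k,\tag{9}$$
where $e_k=2\pi_k+\pi_{k+1}+4(\kappa_{k-1}-\kappa_k)$. Testing the infimum at $q=\mathrm{Law}\,X_0$ gives (9) for $k=0$, with $e_0=\pi_1$.

By (8), $\frac54\sum_ke_k\le\Lambda-\kappa_0/2$, so $\Phi_n\le Re^\Lambda F_0$. Since $w_n/K_n=r_{n-1}$, fact (F2) gives $\mathrm{KL}(p_n\|\nu_n)=H(\mathrm{Law}\,X_n)\le\Phi_n$.

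If $R=1$, all $\rho_k$ equal one. Sum the first inequality in (9), using $\mathcal V_k\le\frac98\beta_0\mathbb E_{p_k}L_S$ and $\Phi_0\le F_0+\frac{\kappa_0}2\beta_0\mathbb E_{p_0}L_S$. This gives the second assertion. ∎

### C.3 Proof of part 2

Fix $P'$ as in Definition 2.3, with initial law $p_0'$. Expectations and laws in this subsection are under $P'$.

Reveal $\theta_0$, and then each batch followed by its noise vector. Let $\varepsilon_k'$ and $\varepsilon_k$ be the expected conditional divergences of batch $k$ and of $\xi_k$ from their original laws. By the chain rule,
$$\mathrm{KL}(p_0'\|p_0)+\sum_{k<n}(\varepsilon_k+\varepsilon_k')\le\mathrm{KL}(P'\|P_S).\tag{10}$$
Also,
$$F_0':=\mathrm{KL}(p_0'\|\nu_0)+\beta_0\mathbb EL_S(\theta_0)=\mathrm{KL}(p_0'\|p_0)+\mathbb EJ_0<\infty,$$
so the iterates are square-integrable.

**Restoring Gaussian noise.** Conditionally on the earlier variables, couple $\xi_k$ optimally with a standard Gaussian $\tilde\xi_k$, using independent auxiliary randomness. By (F3), $\mathbb E|\xi_k-\tilde\xi_k|^2\le2\varepsilon_k$. Set
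$$\tilde X_0=X_0,\qquad\tilde X_{k+1}=\alpha_kZ_{k+1}+\sqrt{1-\alpha_k^2}\,\tilde\xi_k,\qquad b_k=X_k-\tilde X_k .$$
For $k\ge1$ we have $\tilde X_k\sim(\mathrm{Law}\,Z_k)Q_{r_{k-1}}$ and $\mathbb E|b_k|^2\le4r_{k-1}\varepsilon_{k-1}$. Define $\Phi_k$ as before, and now let $\mathcal V_k=\mathbb EV_k(\tilde X_k)$.

**One step.** Fix $1\le k<n$ and drop the index $k$. Write $r=r_{k-1}$, $\varepsilon=\varepsilon_{k-1}$, $\varepsilon'=\varepsilon_k'$, $h=\kappa_k/K$ and $\bar\Gamma=K\Gamma/(M\sigma_k)$. Then
$$r/2\le h\le\min\{r,\tau'\},\qquad Kh\le\tfrac14,\qquad h\bar\Gamma^2\le\tfrac98\eta_0\beta_n\Gamma^2 .$$
We apply Lemma 2.2 to $\tilde X$ with $U=hG-b$.

The gradient noise $\Xi=G-\nabla V(X)$ has norm at most $\bar\Gamma$, and it is centered under the original batch law. By Pinsker's inequality, its conditional mean given the past has $L^2$ norm at most $\bar\Gamma\sqrt{2\varepsilon'}$. Using smoothness and (F1),
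$$\big\|\mathbb E[U|\tilde X]-r\nabla V(\tilde X)\big\|_{L^2}\le(r-h)\sqrt{2K\mathcal V}+\tfrac54\sqrt{4r\varepsilon}+h\bar\Gamma\sqrt{2\varepsilon'} .$$
Since $(x+y+z)^2\le2x^2+4y^2+4z^2$, the last term of (2) is at most
$$8(\kappa_{k-1}-\kappa_k)\mathcal V+50\varepsilon+16h\bar\Gamma^2\varepsilon' .$$

Next we bound $\mathbb E|U|^2$. Apply Donsker–Varadhan conditionally to $|\Xi|^2/\bar\Gamma^2$, using $e^x\le1+2x$ on $[0,1]$. This bounds $\mathbb E|\Xi|^2$ by $\bar\Gamma^2\varepsilon'$ plus twice the expected variance of $G$ under the original batch law. (The bound is trivial if $\bar\Gamma=0$.) Hence
$$\mathbb E|G|^2\le8K\,\mathbb EV(X)+2\bar\Gamma^2\varepsilon' .$$
By (F1), $V(X)\le2V(\tilde X)+K|b|^2$. Therefore
$$\frac{\mathbb E|U|^2}{2\tau'}\le\frac{32Kh^2\mathcal V+3\mathbb E|b|^2+4h^2\bar\Gamma^2\varepsilon'}{2\tau'}\le16\pi_{k+1}\mathcal V+12\varepsilon+2h\bar\Gamma^2\varepsilon' .$$
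Combining these estimates with (7) gives
$$\Phi_{k+1}\le\rho_k\big(\Phi_k+e_k'\mathcal V_k+62\varepsilon_{k-1}+21\eta_0\beta_n\Gamma^2\varepsilon_k'\big),$$
where $e_k'=2\pi_k+16\pi_{k+1}+8(\kappa_{k-1}-\kappa_k)$. For $k=0$, testing at $\mathrm{Law}\,X_0$ and using the same bound on $\mathbb E|U|^2$ gives this inequality with $e_0'=16\pi_1$ and $\varepsilon_{-1}=0$. By (8), $\frac54\sum_ke_k'\le6\Lambda-3\kappa_0$.

**The last noise vector.** Fix $q$ with $H(q)<\infty$. Couple $Y\sim q$ optimally with $Z_n$, conditionally independently of the run given $Z_n$. With $\alpha=\alpha_{n-1}$,
$$X_n=\alpha Y+\sqrt{1-\alpha^2}\,(\xi_{n-1}+u),\qquad u=\frac{\alpha(Z_n-Y)}{\sqrt{1-\alpha^2}},\qquad|u|^2\le\frac{|Z_n-Y|^2}{2r_{n-1}} .$$
If a law $\mu$ has mean $m$, then $|m|^2\le2H(\mu)$ by (F3). Its translate by $u$ therefore has divergence $H(\mu)+\langle u,m\rangle+|u|^2/2\le2H(\mu)+|u|^2$.

Apply this conditionally on $Y$ and the variables preceding $\xi_{n-1}$. Data processing, the chain rule and convexity of KL give
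$$H(\mathrm{Law}\,X_n)\le H(q)+2\varepsilon_{n-1}+\frac{W^2(\mathrm{Law}\,Z_n,q)}{2r_{n-1}} .$$
Thus $H(\mathrm{Law}\,X_n)\le\Phi_n+2\varepsilon_{n-1}$. Unrolling the recursion with $\mathcal V_k\le\frac54\Phi_k$ yields
$$H(\mathrm{Law}\,X_n)\le Re^{6\Lambda}\Big(F_0'+62\sum_k\varepsilon_k+21\eta_0\beta_n\Gamma^2\sum_k\varepsilon_k'\Big).$$
Together with (10), this is the claimed budget. ∎

### C.4 Proof of Corollary 3.3

Let $\chi:[0,\infty)\to[0,1]$ be smooth, non-increasing, compactly supported and equal to one on $[0,1]$. The loss $\chi(|\theta|/m)L_S(\theta)$ is globally smooth, is at most $L_S$, and still satisfies (A3).

Apply part 1 of Theorem 3.1 to this loss with exact gradients, $\eta=t/n$ and $a=(1+2\lambda\eta/\beta)^{-1/2}$. As $n\to\infty$, we have $\Lambda\to0$ and $\sigma_n\to\sigma_t$. The drift is globally Lipschitz, so this Euler scheme converges in law to the corresponding diffusion. Joint lower semicontinuity of KL gives the bound for the truncated loss.

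The truncated and original diffusions agree until they leave the ball of radius $m$. Let $m\to\infty$, and use non-explosion and lower semicontinuity again. ∎

## Appendix D: Proof of Theorem 3.4

Notation introduced in this appendix is local to it. In both constructions, an example contains an index $x$ uniform on $\{1,\dots,N^3\}$ and an independent uniform sign $y$. The parameter has a coordinate $\theta_x$ for every index, and $f=(1-y\tanh\theta_x)/2$. Thus $E_{\mathcal D}\equiv1/2$ and
$$\mathrm{gap}(\theta)=\frac1{2N}\sum_i\tanh(y_i\theta_{x_i}).$$
With probability at least $1-1/(2N)$, the sampled indices are distinct. We work on this event.

### D.1 No weight decay

Add coordinates $\theta'\in\mathbb R^m$, put $\rho=|\theta'|/\sqrt m$, and let
$$\ell=B\rho^D\big(1-y\tanh(\theta_x/\rho)\big),$$
with $\ell=0$ when $\rho=0$. This loss is $D$-homogeneous. Its gradient is $O(\rho^{D-1})$ and its Hessian is $O(\rho^{D-2})$, so the gradient is locally Lipschitz. Since $\langle\theta,\nabla L_S\rangle=DL_S\ge0$, there is no explosion. Also, $\mathbb E_{p_0}L_S\to B$ as $m\to\infty$.

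Let $t_*$ solve $B\sigma_{t_*}^D=N$, where $\sigma_t^2=1+2t$. In this construction we evaluate $f$ at $\theta_x/\sigma_{t_*}$.

By Itô's formula, $\rho_t^2$ has drift $2-\frac2m\rho\,\partial_\rho L_S$ and quadratic variation rate $8\rho^2/m$. We have $|\partial_\rho L_S|\le(2D+1)B\rho^{D-1}$. Stopping when $\rho$ leaves $[1/2,2\sigma_{t_*}]$ shows that $\rho_t\to\sigma_t$ in probability as $m\to\infty$, uniformly on $[0,t_*]$.

On this range of $\rho$, the drift of $\theta_{x_i}$ is Lipschitz in $(\theta_{x_i},\rho)$. By Grönwall's inequality, $y_i\theta_{x_i}/\sigma_t$ converges to a process that, in the time $s=\ln\sigma_t$, solves
$$d\vartheta=\big(-\vartheta+\tfrac BNe^{Ds}\operatorname{sech}^2\vartheta\big)ds+\sqrt2\,d\mathbf w_s,\qquad\vartheta_0\sim\mathcal N(0,1).$$
The final time is $s_*=D^{-1}\ln(N/B)\ge1/D$. On $[s_*-1/D,s_*]$, the coefficient of $\operatorname{sech}^2$ is at least $1/e$.

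By one-dimensional comparison, $\vartheta$ dominates the solution with coefficient $1/e$ on that interval and zero before it. The final law of this solution depends only on $D$. It ends strictly above the stationary Ornstein–Uhlenbeck path driven by the same noise. Hence $\mathbb E\tanh\vartheta_{s_*}$ is at least a positive constant depending only on $D$. Taking $m$ large proves part 1. ∎

### D.2 The critical step-size schedule

Minibatch noise heats one coordinate, and a ratchet converts this heat into steady motion of a second coordinate. That motion switches on a loss term which writes the labels into the parameters.

**Construction.** Fix a small absolute constant $\epsilon$. Constants in $O(\cdot)$ do not depend on $\epsilon$. The notation $o(\cdot)$ refers to $N\to\infty$ at fixed $\epsilon$, uniformly over $N^{2/3}\le B\le\epsilon^3N/4$.

Set $\beta=N$, $\sigma_0=1$, $v=\epsilon^3/32$, $\gamma=\epsilon^8$ and
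$$t_k=\sqrt{B^2+16k/\gamma},\qquad\eta_k=\frac8{\gamma t_k},\qquad a_k=(1+2\eta_k/N)^{-1/2}.$$
Let $n$ be the first index with $t_n\ge\epsilon^3N$. The stated bounds on $\eta_0$ and $\sum_k\eta_k^2$ follow directly. Since $\eta_{k+1}\le t_{k+1}-t_k\le\eta_k$, we also have $\sum_{j<k}\eta_j=t_k-B+o(1)$.

Add two parameter coordinates, written $u/\sqrt N$ and $w/\sqrt N$. Give each example two independent uniform phases $\varphi_0,\varphi_1$, and put $\varphi_j=\varphi_{j\bmod2}$. Choose a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. Define
$$U=\cos u\cos w-\sin2u,\qquad p(u)=\gamma\sqrt{1+(B+u/v)^2},$$
$$T=\sum_{j\in\mathbb Z}\chi(\ln p-j)\sqrt{e^jp}\,\big(1+\sin(e^{-j/2}w+\varphi_j)\big),$$
$$N\ell=\epsilon(2+U)+T+N\sin^2(u/N)\,(1-y\tanh\theta_x).$$

At most two consecutive terms of $T$ are nonzero, and they have $e^j\asymp p$. Moreover $p\ge\gamma$, $|p'|\le\gamma/v$ and $|p''|\le\gamma/v^2$. It follows that
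$$0\le T=O(p),\qquad\partial_uT=O(\epsilon^5),\qquad\partial_wT=O(\sqrt p),\qquad\nabla^2T=O(1).$$
So $\ell$ is non-negative and $O(1)$-smooth in $\theta$. For large $N$, we have $\beta\,\mathbb E_{p_0}L_S=O(1+\gamma B+\gamma\sqrt N/v)\le B$.

Consider the six sample means of $e^{\mathrm i\varphi_0}$, $e^{\mathrm i\varphi_1}$, $e^{2\mathrm i\varphi_0}$, $e^{2\mathrm i\varphi_1}$ and $e^{\mathrm i(\varphi_0\pm\varphi_1)}$. By Chebyshev's inequality, with probability at least $0.94$ all have modulus at most $10/\sqrt N$. Fix such a sample with distinct indices. For a uniformly chosen training example, and for all $(u,w)$,
$$\mathbb E\,\partial_wT=O(\sqrt{p/N}),\qquad\mathbb E(\partial_wT)^2=p\,\big(\tfrac12+o(1)\big).\tag{11}$$

**Step 1: the increments.** Suppose that $k<n$ and
$$|u_k-v(t_k-B)|\le vt_k/4,\qquad|w_k|\le2\epsilon t_k .\tag{12}$$
Put $\Theta_k(u)=1+\eta_kp(u)/4$. Under (12), $B+u_k/v\in[3t_k/4,5t_k/4]$, so $\Theta_k(u_k)\in[2,5]$.

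Under (12), weight decay, the mean gradient of $T$ and the last term of $N\ell$ each contribute $O(\epsilon^4)\eta_k$ to the drift of $(u,w)$. By (11), the increment $\Delta$ of $(u,w)$ therefore satisfies, given the past,
$$\mathbb E\Delta=-\eta_k\big(\epsilon\nabla U+O(\epsilon^4)\big),\quad\mathbb E\Delta\Delta^\top=2\eta_k\operatorname{diag}(1,\Theta_k(u_k))+o(\eta_k),\quad\mathbb E|\Delta|^3=o(\eta_k).\tag{13}$$

**Step 2: the ratchet.** For fixed $\Theta\ge1$, let $A=\partial_u^2+\Theta\partial_w^2$ and $\varrho=1/(1+\Theta)$. Write $\langle\cdot\rangle$ for the average over the torus. The operator $A$ is self-adjoint and invertible on trigonometric polynomials of mean zero.

The function $\psi_1=\varrho\sin u\cos w+\frac12\cos2u$ solves $A\psi_1=\partial_uU$. The product
$$\nabla U\cdot\nabla\psi_1=\sin4u-\tfrac\varrho2\sin2u\cos2w+\cos w\,(\sin u\sin2u-2\varrho\cos u\cos2u)$$
has mean zero, so we may set $\psi_2=A^{-1}(\nabla U\cdot\nabla\psi_1)$. Since $A^{-1}(\partial_u^2+\partial_w^2)U=2\varrho\cos u\cos w-\sin2u$, integration by parts gives
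$$c(\Theta):=-\langle\nabla U\cdot\nabla\psi_2\rangle=\big\langle(2\varrho\cos u\cos w-\sin2u)\,\nabla U\cdot\nabla\psi_1\big\rangle=\frac{\Theta-1}{4(1+\Theta)^2}.$$
Let $\psi_3=A^{-1}(\nabla U\cdot\nabla\psi_2+c(\Theta))$ and $\psi=\epsilon\psi_1+\epsilon^2\psi_2+\epsilon^3\psi_3$. Then
$$(A-\epsilon\nabla U\cdot\nabla)(u+\psi)=\epsilon^3c(\Theta)+O(\epsilon^4).\tag{14}$$
On $[2,5]$ we have $c(\Theta)\in[1/36,1/32]$, so $\epsilon^3c(\Theta)\in[8v/9,v]$. The function $\psi$ and its derivatives in $(u,w,\Theta)$ are bounded uniformly over $\Theta\ge1$.

**Step 3: steady motion.** Let $Y_k=u_k+\psi(u_k,w_k,\Theta_k(u_k))$. The first three derivatives of $\Theta_k$ in $u$ are uniformly $o(1)$, and $|\Theta_{k+1}-\Theta_k|\le\Theta_k\eta_k/t_k$. Taylor's formula, (13) and (14) show that under (12), for small $\epsilon$ and large $N$,
$$\big|\mathbb E[Y_{k+1}-Y_k\mid\text{past}]-v\eta_k\big|\le v\eta_k/8,\qquad\big|\mathbb E[w_{k+1}-w_k\mid\text{past}]\big|\le\tfrac32\epsilon\eta_k .$$
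Both conditional variances are $O(\eta_k)$.

Stop at time $n$ or at the first failure of (12), whichever comes first. Since $\sum_k\eta_k/t_{k+1}^2=O(1/B)$, fact (F5) shows that the martingale parts of $Y_k$ and $w_k$ stay below $vt_k/16$ in absolute value with probability $1-o(1)$. Also, $u_0/B$ and $w_0/B$ tend to zero in probability, because $u_0,w_0\sim\mathcal N(0,N)$. So with probability $1-o(1)$, up to and including the stopping time,
$$|u_k-v(t_k-B)|\le\big(\tfrac3{16}+o(1)\big)vt_k,\qquad|w_k|\le\big(\tfrac32\epsilon+\tfrac v{16}+o(1)\big)t_k .$$
These bounds are strictly stronger than (12). Hence (12) holds for all $k\le n$ with probability $1-o(1)$.

**Step 4: memorization.** Fix $i$, let $\vartheta_k$ be the value of $y_i\theta_{x_i}$ at step $k$, and let $I_k$ be the sampled example. For independent standard Gaussians $\xi_k'$,
$$\vartheta_{k+1}=a_k\Big(\vartheta_k+\eta_k\mathbf 1_{I_k=i}\sin^2(u_k/N)\operatorname{sech}^2\vartheta_k+\sqrt{2\eta_k/N}\,\xi_k'\Big).$$
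Write $\vartheta_k=\vartheta_k^0+d_k$, where $\vartheta_k^0\sim\mathcal N(0,1)$ follows the same recursion without the gradient term. Then $0\le d_k\le\sum_{j<n}\eta_j\mathbf 1_{I_j=i}$. This sum has mean at most $2\epsilon^3$ and variance $o(1)$, so $\mathbb Ed_k^2\le1/100$. Consequently, for each $k$, the event that (12) holds and $|\vartheta_k|\le2$ has probability at least $1/2$.

If $t_k\ge\epsilon^3N/2$, then (12) gives $v\epsilon^3/8\le u_k/N\le1$. The steps with such $k<n$ sum to at least $\epsilon^3N/3$. Moreover $\prod_{k<n}a_k\ge1/2$, and $I_k$ is independent of the past. Therefore
$$\mathbb Ed_n\ge c_1:=\tfrac1{12}\epsilon^3\sin^2(v\epsilon^3/8)\operatorname{sech}^22 .$$

Put $b=2/c_1$. By Cauchy–Schwarz and Chebyshev's inequality, the event $\{|\vartheta_n^0|>b\text{ or }d_n>b\}$ contributes at most $1/b$ to $\mathbb Ed_n$. Since $\mathbb E\tanh\vartheta_n^0=0$,
$$\mathbb E\tanh\vartheta_n=\mathbb E\big[\tanh(\vartheta_n^0+d_n)-\tanh\vartheta_n^0\big]\ge\tfrac12c_1\operatorname{sech}^2(2b).$$
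This is a positive absolute constant. Averaging over $i$ proves part 2. ∎
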